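\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtr}{\Delta_{tr}}
\newcommand{\demp}{\Delta_{emp}}

\title{A Simple Algorithm for PAC Learning Quantum Channels\\
and Approximate State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occam's razor says that a finite concept class $C$ can be PAC learned from a
number of samples logarithmic in $|C|$. Chung and Lin~\cite{CL} proved an
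analogue for quantum channels with mixed state outputs, using
\[
O\left(\frac{\log^3|C|\,(\log|C|+\log(1/\delta))}{\eps^2}\right)
\]
samples for error $\eps$ and failure probability $\delta$. We give a short,
self-contained proof of their theorem, which improves the bound to
\[
O\left(\frac{\log|C|\,\log(2/\delta)}{\eps^2}\right).
\]
For constant $\delta$, the learner makes one explicit measurement on a random
number of samples and outputs the result. The analysis is the classical
potential argument for exponential weights, with the inequality
$\ln u\le u-1$ read as a matrix inequality. We also give a short proof of
Chung and Lin's bound for pure state outputs.
\end{abstract}

\section{Introduction}

In Valiant's probably approximately correct (PAC) model~\cite{Val}, a learner
sees the values of an unknown function $c^*$ at random inputs and must find a
hypothesis that is close to $c^*$ on average. If $c^*$ belongs to a known
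finite class $C$, any member of $C$ that fits the data will do, and the number
of samples needed grows only as $\log|C|$. This is Occam's razor~\cite{BEHW}.

Chung and Lin~\cite{CL} extended the model to a finite class $C$ of quantum
channels. A sample now consists of the classical description of an input $x$,
drawn from an unknown distribution $D$, and one copy of the state $c^*(x)$.
The error of a hypothesis $h$ is the average trace distance
$\Delta(h,c^*)=\E_{x\sim D}\dtr(h(x),c^*(x))$. Here one cannot check the
concepts against the data one after another, since each check may damage the
data. Their main theorem is that, whatever the dimension, a hypothesis
$h\in C$ of error at most $\eps$ can be found with probability $1-\delta$ from
\begin{equation}\label{eq:old}
O\left(\frac{\log^3|C|\,(\log|C|+\log(1/\delta))}{\eps^2}\right)
\end{equation}
samples. We prove this by a different route, which gives
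(Theorem~\ref{thm:mixed}) the bound
\begin{equation}\label{eq:new}
O\left(\frac{\log|C|\,\log(2/\delta)}{\eps^2}\right).
\end{equation}
For all $\eps$ and $\delta$, this saves a factor of order at least
$\log^2|C|$. The whole proof is Section~\ref{sec:mixed} together with two
standard matrix inequalities, each proved in a few lines in
Section~\ref{sec:prelim}. For pure state outputs, Chung and Lin have the
sharper bound $O(\log(|C|/\delta)/\eps^2)$. We reprove it in
Section~\ref{sec:pure}, which is not used elsewhere. As in~\cite{CL}, we count
samples and make no claim about running time.

\subsection{Approximate State Discrimination and Related Works}

When the channels ignore their input, the learner holds identical copies of an
unknown member of a known set of states and must name a member close to it.
Chung and Lin call this \emph{approximate state discrimination}. Most later
progress concerns this special case; see Table~\ref{tab}.

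\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Samples & Setting & Main tool\\
\hline\hline
\cite{CL} & $O(\log^4|C|/\eps^2)$ & channels & recursive partitioning\\
\hline
\cite{BO} & $\tilde O(\log^3|C|/\eps^2)$ & states & threshold search\\
\hline
\cite{FQR} & $\tilde O(\log d\,\log^2|C|/\eps^5)$ & channels & threshold search\\
\hline
via \cite{COPW} & $\tilde O(\sqrt{\log d}\,\log|C|/\eps^3)$ & states & shadow tomography\\
\hline
via \cite{JHL,GPSTW} & $O(\log^2|C|/\eps^2)$ & states & shadow tomography\\
\hline
This work & $O(\log|C|/\eps^2)$ & channels & $\ln u\le u-1$\\
\hline
\end{tabular}
\caption{Sample complexity for mixed outputs of dimension $d$ and constant
$\delta$. ``States'' means that the result is stated for identical copies.}
\label{tab}
\end{table}

The proof in~\cite{CL} first bounds the probability that the pretty good
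measurement (PGM) confuses two separated sets of states, using a block matrix
inequality. The minimax theorem turns this into a worst-case bound. A
ball-growing procedure then finds two separated sets among the surviving
concepts, and the learner discards one of them and recurses.

B\u{a}descu and O'Donnell~\cite{BO} use threshold search, whose analysis
tracks the damage done by a long sequence of gentle measurements. Fanizza,
Quek and Rosati~\cite{FQR} extend that method to non-identical samples. Chen,
O'Donnell, Pelecanos and Wright~\cite{COPW} sharpen the damage analysis with a
quantum Efron--Stein decomposition, and in an appendix they treat optimal
threshold search by information-theoretic methods. Shadow tomography, applied
to the optimal tests for all pairs of states, also solves approximate state
discrimination. Dimension-free bounds for it are due to Jeronimo, Huang and
Liu~\cite{JHL} and to Grewal, Pelecanos, Spilecki, Tang and
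Wright~\cite{GPSTW}. The latter boost an average-case guarantee for an
integral form of the PGM and then apply the minimax theorem. These later works
solve more general problems than ours, in that they allow a target outside the
class.

Our proof has no partition of the class, no minimax step and no reduction to
another learning problem. It never considers a post-measurement state.

\paragraph{Sources of the ideas}
Our measurement is the decoder that Beigi and Tomamichel~\cite{BT} introduced
for channel coding, with their exponent $\alpha$ set to $1/2$. The classical
outline of our analysis is also known. It combines the potential for
exponential weights~\cite{LW}, the telescoping bound on statistical
risk~\cite{YB}, a random stopping time~\cite{HW}, and the square root of the
likelihood~\cite{WH,Zha}. We amplify the success probability by the median
trick in a metric space~\cite{NY,HS}. Our contribution is to show that, with
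this decoder, the classical analysis goes through for noncommuting states
(Lemma~\ref{lem:main}).

\subsection{Technical Overview}

\paragraph{Classical outputs}
Suppose that each concept $c$ is a distribution $q_c$, and that we have seen
$z_1,\dots,z_t$ drawn from $q_{c^*}$. Give $c$ the weight
$w_c=\prod_i\sqrt{q_c(z_i)}$, let $w=\sum_c w_c$, and guess $c$ with
probability $w_c/w$. The potential $\ln(w/w_{c^*})$ starts at $\ln|C|$ and is
never negative. By $\ln u\le u-1$, the next sample lowers it in expectation by
at least
\[
\sum_c\frac{w_c}{w}\Big(1-\sum_z\sqrt{q_c(z)\,q_{c^*}(z)}\Big),
\]
which is the expected squared Hellinger error of the current guess. The
expected errors therefore sum to at most $\ln|C|$, and a guess made at a random
time before $T$ has expected error at most $\ln|C|/T$.

\paragraph{Quantum outputs}
The weights become tensor products of square roots of density matrices, and
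the ratios $w_c/w$ become a measurement. We need a way of dividing matrices
for which $\ln Y-\ln X\le Y/X-I$ is still true, and the derivative of the
matrix logarithm provides one. The analysis compares $T$ incompatible
measurements, but the learner performs only one of them, so they never disturb
each other.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary and $\ln$ for the natural logarithm. For
Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and
$X>0$ means that $X$ is positive definite. We abbreviate $X+sI$ to $X+s$. The
trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and
$\dtr(\rho,\tau)=\frac12\|\rho-\tau\|_1$.

\begin{lem}[trace distance and overlap~\cite{Hol}]\label{lem:overlap}
For density matrices $\rho$ and $\tau$,
\[
1-\tr(\sqrt\rho\sqrt\tau)\ \ge\ \tfrac12\dtr(\rho,\tau)^2 .
\]
\end{lem}
\begin{proof}
Let $U=\sqrt\rho-\sqrt\tau$ and $V=\sqrt\rho+\sqrt\tau$, so that
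$\rho-\tau=\frac12(UV+VU)$. By Cauchy--Schwarz,
$\|\rho-\tau\|_1\le\|U\|_2\|V\|_2\le2\|U\|_2$. Finally,
$\|U\|_2^2=2-2\tr(\sqrt\rho\sqrt\tau)$.
\end{proof}

\subsection{Hoeffding Bound}

If $Z$ is the average of $n$ independent random variables with values in
$[0,1]$ and $\alpha>0$, then each of the events $Z\ge\E Z+\alpha$ and
$Z\le\E Z-\alpha$ has probability at most $e^{-2n\alpha^2}$~\cite{Hoe}.

\subsection{Matrix Quotient}

\begin{defn}[matrix quotient~\cite{BT}]
For $X>0$ and Hermitian $Y$, let
\[
\frac{Y}{X}=\int_0^\infty (X+s)^{-1}\,Y\,(X+s)^{-1}\,ds .
\]
\end{defn}

The quotient is linear in $Y$ and is positive semidefinite when $Y$ is.
Diagonalizing $X$ gives $\frac XX=I$, and rescaling $s$ gives
$\frac{Y}{\lambda X}=\lambda^{-1}\frac YX$ for $\lambda>0$. In particular, if
$W=\sum_c W_c$ with all $W_c>0$, then $\{\frac{W_c}{W}\}_c$ is a measurement.

The next lemma is the tangent line form of the operator concavity of the
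logarithm.

\begin{lem}[$\ln u\le u-1$ for matrices]\label{lem:log}
For $X,Y>0$,
\[
\ln Y-\ln X\ \le\ \frac{Y-X}{X}\ =\ \frac YX-I .
\]
In particular, $Y\le X$ implies $\ln Y\le\ln X$.
\end{lem}
\begin{proof}
For $s\ge0$ let $P=(X+s)^{-1}$ and $Q=(Y+s)^{-1}$. Since $Y-X=Q^{-1}-P^{-1}$,
\[
P(Y-X)P-(P-Q)=PQ^{-1}P-2P+Q=(P-Q)\,Q^{-1}(P-Q)\ \ge\ 0 .
\]
Integrate over $s$. The integral of $P-Q$ is $\ln Y-\ln X$, because
$\ln x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)\,ds$.
\end{proof}

\section{Problem Definitions}

We use the model of~\cite{CL}. A \emph{concept class} $C$ is a known finite
set of quantum channels from dimension $d_1$ to dimension $d_2$. A
\emph{target} $c^*\in C$ and a distribution $D$ on input states are fixed and
unknown. A \emph{sample} is a pair $(x,c^*(x))$, where $x\sim D$ is drawn
afresh and described classically, and $c^*(x)$ is given as a single quantum
system. The distance between two concepts is
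\[
\Delta(c,h)=\E_{x\sim D}\,\dtr(c(x),h(x)).
\]
A \emph{proper $(\eps,\delta)$-PAC learner} for $C$ is a quantum algorithm
that outputs some $h\in C$ with $\Pr[\Delta(h,c^*)>\eps]\le\delta$, for every
$c^*$ and $D$. We assume $0<\eps,\delta<1$, and $|C|\ge2$, since otherwise no
samples are needed. \emph{Approximate state discrimination} is the case of
constant channels, so both theorems below apply to it.

\section{Learning Channels with Pure State Output}\label{sec:pure}

Following Sen~\cite{Sen}, Chung and Lin measure each output in a random basis
and then maximize the likelihood. We keep this plan, but describe the
measurement by a Gaussian vector. An exact calculation (compare~\cite{MWW})
then takes the place of Sen's theorem.

\begin{thm}[\cite{CL}]\label{thm:pure}
If all outputs are pure, Algorithm~\ref{alg:pure} is a proper
$(\eps,\delta)$-PAC learner for $C$ with sample complexity
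$\lceil 8\ln(|C|/\delta)/\eps^2\rceil$.
\end{thm}

Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^{d_2}$,
normalized so that $\int gg^\dagger\,d\gamma(g)=I$. Then
$\{gg^\dagger\,d\gamma(g)\}$ is a measurement. On the state $\rho$, its outcome
has density $q_\rho(g)=g^\dagger\rho g$ with respect to $\gamma$.

\medskip
\begin{algorithm}[H]
\caption{learner for pure outputs}\label{alg:pure}
Draw $T=\lceil 8\ln(|C|/\delta)/\eps^2\rceil$ samples, with inputs
$x_1,\dots,x_T$\;
Apply the Gaussian measurement to each output, obtaining $g_1,\dots,g_T$\;
Output a concept $c$ maximizing $L_c=\prod_{i=1}^T q_{c(x_i)}(g_i)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $\rho\neq\tau$ be pure states at trace distance $\eta$. Their difference
has trace zero and rank two, so it equals $\eta(uu^\dagger-vv^\dagger)$ with
$u,v$ orthonormal. Under $\gamma$, the variables $|u^\dagger g|^2$ and
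$|v^\dagger g|^2$ are independent exponentials of mean $1$, so their absolute
difference has mean $1$. By Cauchy--Schwarz,
\[
\eta=\int|q_\rho-q_\tau|\,d\gamma
\le2\Big(\int(\sqrt{q_\rho}-\sqrt{q_\tau})^2\,d\gamma\Big)^{1/2},
\qquad\text{so}\qquad
\int\sqrt{q_\rho q_\tau}\,d\gamma\le1-\frac{\eta^2}8 .
\]
Now let $\Delta(c,c^*)>\eps$. By Markov's inequality, independence and
Jensen's inequality,
\[
\Pr[L_c\ge L_{c^*}]\le\E\sqrt{L_c/L_{c^*}}
=\Big(\E_{x\sim D}\int\sqrt{q_{c(x)}\,q_{c^*(x)}}\,d\gamma\Big)^T
\le\Big(1-\frac{\eps^2}8\Big)^T\le\frac{\delta}{|C|}.
\]
A union bound over such $c$ finishes the proof.
\end{proof}

\section{Learning Channels with Mixed State Output}\label{sec:mixed}

We may assume that every output $c(x)$ is positive definite. Indeed, the
learner can apply the channel $\rho\mapsto\frac12(\rho+I/d_2)$ to each output
it receives. This exactly halves all distances, so it suffices to learn the
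noisy class to error $\eps/2$. We make this assumption throughout the section.

We begin with a sub-algorithm whose error is small in expectation. For inputs
$x_1,\dots,x_t$, define the \emph{weights}
\begin{equation}
W_{t,c}=\sqrt{c(x_1)}\otimes\cdots\otimes\sqrt{c(x_t)},
\qquad
W_t=\sum_{c\in C}W_{t,c},
\end{equation}
with $W_{0,c}=1$. The learner can compute these matrices from the classical
inputs.

\medskip
\begin{algorithm}[H]
\caption{one-measurement sub-algorithm}\label{alg:sub}
Draw $T$ samples, with inputs $x_1,\dots,x_T$\;
Choose $t\in\{0,\dots,T-1\}$ uniformly at random\;
Measure the first $t$ outputs with
$\big\{\frac{W_{t,c}}{W_t}\big\}_{c\in C}$ and return the outcome $h$\;
\end{algorithm}

\begin{lem}[expected error]\label{lem:main}
For every $c^*\in C$ and every $D$, the output of Algorithm~\ref{alg:sub}
satisfies
\[
\E\big[\Delta(h,c^*)^2\big]\ \le\ \frac{2\ln|C|}{T}.
\]
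\end{lem}
\begin{proof}
Fix the inputs for now. The first $t$ outputs are in the state
$\sigma_t=c^*(x_1)\otimes\cdots\otimes c^*(x_t)$. If time $t$ is chosen, the
outcome is $c$ with probability
$p_t(c)=\tr\big[\sigma_t\frac{W_{t,c}}{W_t}\big]$. Define the potential
\[
\Phi_t=\tr\big[\sigma_t\,(\ln W_t-\ln W_{t,c^*})\big].
\]
Then $\Phi_0=\ln|C|$. Also $\Phi_t\ge0$ by Lemma~\ref{lem:log}, since
$W_{t,c^*}\le W_t$.

Consider the step from $t$ to $t+1$, and write $\rho_c=c(x_{t+1})$ and
$\rho=\rho_{c^*}$. Thus $\sigma_{t+1}=\sigma_t\otimes\rho$ and
$W_{t+1,c}=W_{t,c}\otimes\sqrt{\rho_c}$. Since
$\ln(A\otimes B)=\ln A\otimes I+I\otimes\ln B$, we may rewrite $\Phi_t$ as
$\tr[\sigma_{t+1}(\ln(W_t\otimes\sqrt\rho)-\ln W_{t+1,c^*})]$.
Lemma~\ref{lem:log} now gives
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t
=\tr\big[\sigma_{t+1}\big(\ln W_{t+1}-\ln(W_t\otimes\sqrt\rho)\big)\big]
\le\sum_{c\in C}\tr\left[(\sigma_t\otimes\rho)\,
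\frac{W_{t,c}\otimes\sqrt{\rho_c}}{W_t\otimes\sqrt\rho}\right]-1 .
\end{equation}
To evaluate the summands, diagonalize
$\rho=\sum_a\lambda_a|a\rangle\langle a|$. Then
\[
(W_t\otimes\sqrt\rho+s)^{-1}
=\sum_a(\sqrt{\lambda_a}\,W_t+s)^{-1}\otimes|a\rangle\langle a| ,
\]
and substituting this into the definition of the quotient yields
\begin{equation}\label{eq:factor}
\tr\left[(\sigma_t\otimes\rho)\,
\frac{W_{t,c}\otimes\sqrt{\rho_c}}{W_t\otimes\sqrt\rho}\right]
=\sum_a\lambda_a\langle a|\sqrt{\rho_c}|a\rangle\,
\tr\left[\sigma_t\,\frac{W_{t,c}}{\sqrt{\lambda_a}\,W_t}\right]
=p_t(c)\,\tr(\sqrt\rho\sqrt{\rho_c}).
\end{equation}
Since $\sum_cp_t(c)=1$, equations \eqref{eq:step} and \eqref{eq:factor} and
Lemma~\ref{lem:overlap} show that
\[
\Phi_t-\Phi_{t+1}\ \ge\ \frac12\sum_{c\in C}p_t(c)\,
\dtr\big(c(x_{t+1}),c^*(x_{t+1})\big)^2 .
\]

Now average over the inputs. The distribution $p_t$ depends only on
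$x_1,\dots,x_t$. By Jensen's inequality, the squared trace distance above has
mean at least $\Delta(c,c^*)^2$ over $x_{t+1}$. Hence
\[
\E\big[\Delta(h,c^*)^2\big]
=\frac1T\sum_{t=0}^{T-1}\sum_{c\in C}\E[p_t(c)]\,\Delta(c,c^*)^2
\le\frac2T\,\E[\Phi_0-\Phi_T]\le\frac{2\ln|C|}{T}.\qedhere
\]
\end{proof}

By Markov's inequality, this is already a learner with $O(\log|C|/\eps^2)$
samples for constant $\delta$. For small $\delta$ we repeat it and take a
vote. Since $D$ is unknown, the vote uses empirical distances.

\medskip
\begin{algorithm}[H]
\caption{learner for mixed outputs}\label{alg:mixed}
Set $\alpha=\eps/5$, $T=\lceil 8\ln|C|/\alpha^2\rceil$ and
$k=\lceil 8\ln(2/\delta)\rceil$\;
Run Algorithm~\ref{alg:sub} independently $k$ times, obtaining
$h_1,\dots,h_k$\;
Let $\demp(c,c')$ be the average of $\dtr(c(x),c'(x))$ over all $kT$ inputs
$x$ drawn\;
Call $c\in C$ \emph{popular} if $\demp(c,h_i)\le2\alpha$ for more than $k/2$
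indices $i$\;
Output a popular concept $h$, or any concept if none is popular\;
\end{algorithm}

\begin{thm}\label{thm:mixed}
For every finite class $C$ of quantum channels, Algorithm~\ref{alg:mixed}
yields a proper $(\eps,\delta)$-PAC learner with sample complexity
\[
O\left(\frac{\log|C|\,\log(2/\delta)}{\eps^2}\right).
\]
In particular, the bound \eqref{eq:old} holds.
\end{thm}
\begin{proof}
The algorithm uses $kT$ samples, which is within the stated bound. That bound
implies \eqref{eq:old} because $\log|C|\ge1$. For correctness, consider two
events.
\begin{enumerate}
\item More than $k/2$ indices $i$ have $\Delta(h_i,c^*)\le\alpha$. By
Lemma~\ref{lem:main} and Markov's inequality, each index has this property
with probability at least $3/4$, independently of the others. By the Hoeffding
bound, the event fails with probability at most $e^{-k/8}\le\delta/2$.
\item Every $c\in C$ has $|\demp(c,c^*)-\Delta(c,c^*)|\le\alpha$. By the
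Hoeffding bound and a union bound, this fails with probability at most
$2|C|e^{-2kT\alpha^2}\le2|C|^{1-16k}\le e^{-k/8}\le\delta/2$.
\end{enumerate}
With probability at least $1-\delta$ both events hold. Then $c^*$ is popular,
so the output $h$ is popular too. Two majorities intersect, so some $h_i$ is
within $2\alpha$ of both $h$ and $c^*$ under $\demp$. The triangle inequality
gives $\demp(h,c^*)\le4\alpha$, and the second event gives
$\Delta(h,c^*)\le5\alpha=\eps$.
\end{proof}

\begin{rem}
For constant $\delta$, Theorem~\ref{thm:mixed} learns mixed outputs at the
same rate as Theorem~\ref{thm:pure} learns pure ones. It matches the lower
bound of~\cite{CL} up to the factor $\ln(\ln|C|/\eps)$ in the denominator of
that bound. We do not know whether, for mixed outputs, the product
$\log|C|\log(2/\delta)$ in \eqref{eq:new} can be replaced by
$\log(|C|/\delta)$.
\end{rem}

\begin{thebibliography}{GPSTW26}
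\small

\bibitem[BEHW87]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and
M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.

\bibitem[BO20]{BO} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data
analysis. arXiv:2011.10908, 2020.

\bibitem[BT23]{BT} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents
via a new quantum decoder. arXiv:2310.09014, 2023.

\bibitem[CL18]{CL} K.-M. Chung and H.-H. Lin. Sample efficient algorithms for
learning quantum channels in PAC model and the approximate state
discrimination problem. arXiv:1810.10938, 2018.

\bibitem[COPW26]{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos and J.~Wright.
Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[FQR22]{FQR} M.~Fanizza, Y.~Quek and M.~Rosati. Learning quantum
processes without input control. arXiv:2211.05005, 2022.

\bibitem[GPSTW26]{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang and
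J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{Journal of the American Statistical
Association}, 58, 1963.

\bibitem[Hol72]{Hol} A.~S. Holevo. On quasiequivalence of locally normal
states. \emph{Theoretical and Mathematical Physics}, 13, 1972.

\bibitem[HS16]{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter
estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17,
2016.

\bibitem[HW95]{HW} D.~P. Helmbold and M.~K. Warmuth. On weak learning.
\emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[JHL26]{JHL} F.~G. Jeronimo, Q.~Huang and L.~Liu. Dimension-free
polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem[LW94]{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority
algorithm. \emph{Information and Computation}, 108, 1994.

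\bibitem[MWW09]{MWW} W.~Matthews, S.~Wehner and A.~Winter. Distinguishability
of quantum states under restricted families of measurements with an
application to quantum data hiding. \emph{Communications in Mathematical
Physics}, 291, 2009.

\bibitem[NY83]{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity
and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Sen06]{Sen} P.~Sen. Random measurement bases, quantum state
distinction and applications to the hidden subgroup problem. In \emph{IEEE
Conference on Computational Complexity}, 2006.

\bibitem[Val84]{Val} L.~G. Valiant. A theory of the learnable.
\emph{Communications of the ACM}, 27, 1984.

\bibitem[WH01]{WH} S.~Walker and N.~L. Hjort. On Bayesian consistency.
\emph{Journal of the Royal Statistical Society, Series B}, 63, 2001.

\bibitem[YB99]{YB} Y.~Yang and A.~Barron. Information-theoretic determination
of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

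\bibitem[Zha06]{Zha} T.~Zhang. From $\epsilon$-entropy to KL-entropy: analysis
of minimum information complexity density estimation. \emph{Annals of
Statistics}, 34, 2006.

\end{thebibliography}
\end{document}
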